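# Do we have to go there?

Claude

*Autonomous unpublished manuscript*

## Manifold identification from sublinearly many stochastic gradients

### Abstract

The time needed to identify an active manifold is usually bounded by waiting until the iterates are close to the solution. If stochastic gradients have constant variance in every direction, this takes $\Omega(s)$ samples in the worst case, where $s$ is the dimension of the manifold. We determine when identification can be faster.

We consider smooth convex losses on $\mathbb R^n$ whose $k$th derivatives are bounded by a fixed log-convex sequence $M_k$. The nondegeneracy margin is at least a known $\delta$, and the regularizer is separable and piecewise linear with slope jumps of at least $2\delta$. The margin, noise level and initial distance are fixed as the dimensions grow.

If $\sum_k M_{k-1}/M_k=\infty$, which is the Denjoy–Carleman condition for quasi-analyticity, then $O(s^{1-c}\log n)$ stochastic gradients identify the manifold, for some $c>0$. All of them can be evaluated arbitrarily close to the starting point. If the series converges, then $\Omega(s)$ are necessary for every small $\delta$. For strongly convex analytic losses, the optimal exponent of $s$ is $1-\Theta(1/\log(1/\delta))$. The sublinear upper bound also holds for logistic regression with arbitrary sub-Gaussian features.

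## 1 Introduction

Consider the stochastic learning problem

$$\min_{x\in\mathbb R^n} f(x):=g(x)+h(x),\tag{1}$$

where $g$ is an expected loss, accessed through sampled gradients, and $h$ is a known regularizer such as a weighted $\ell_1$ norm or the indicator of a box. The solution $x^*$ sits at a kink of $h$ on an *active set* of coordinates $\mathcal Z$. We want to find the manifold

$$\mathcal M=\{x: x_i=x_i^*\text{ for all } i\in\mathcal Z\},$$

whose dimension we assume to be at most $s$.

Sun, Jeong, Nutini and Schmidt (2019) unified the analysis of this task for proximal methods. Their Wiggle Room Lemma turns a bound on the variable error, together with a margin $\delta_{\min}$, into a bound on the identification time. With noisy gradients this route is expensive, because reducing the variable error means estimating $s$ numbers. In the worst case, $o(s)$ samples do not allow any method to close a fixed fraction of the initial gap (Proposition 1).

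The manifold, however, is only a discrete feature of the solution. Can it be identified without approaching the solution? We show that the answer is governed by a classical threshold in real analysis.

### 1.1 Related work

Finite identification under nondegeneracy goes back to work on constrained problems (Burke and Moré, 1988) and partly smooth functions (Hare and Lewis, 2004). Nutini et al. (2017) introduced active set complexity. Stochastic results cover dual averaging (Lee and Wright, 2012; Duchi and Ruan, 2021), SAGA and SVRG on finite sums (Poon et al., 2018), normal map methods (Qiu et al., 2023), and noisy constrained problems (Curtis et al., 2025).

In the streaming setting, Sun et al. (2019) and Dai et al. (2023) give bounds of order $\delta^{-4}$ in the relevant margin $\delta$. Their constants involve the total size of the gradient noise, which grows with the dimension. All of these analyses rely on proximity to the solution. Qin and Liang (2025) observe experimentally that the $\ell_\infty$ error predicts identification better than the $\ell_2$ error.

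In statistics, a smooth functional of a $d$-dimensional parameter can be estimated more accurately than the parameter itself (Nemirovski, 2000; Koltchinskii and Li, 2023; Lin et al., 2024). These general guarantees need at least order $d$ samples. Kong and Valiant (2018) go below $d$ samples when estimating the best achievable prediction error, both in linear regression and in a logistic model with Gaussian features. Theirs is the closest precedent we know. Here the loss is an unknown nonlinear function seen only through noisy gradients, and the objective is nonsmooth.

**Contributions** We fix the margin, noise level, initial distance and derivative bounds, and study the dependence on dimension. Under the assumptions of Section 2 we prove the following.

1. Identification with a number of samples sublinear in $s$, up to a factor $\log n$, is possible for every margin if and only if the smoothness class is quasi-analytic (Theorem 1). Strong convexity is not needed.
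2. For strongly convex analytic losses, the optimal exponent is $1-\Theta(1/\log(1/\delta))$ (Theorem 2).
3. The sublinear bound holds for logistic regression with any sub-Gaussian feature distribution (Proposition 2).
4. A margin on just one coordinate is not enough. Deciding that coordinate can take $n^{1-o(1)}$ samples, even for a quadratic loss (Proposition 3).

The method simulates a deterministic proximal gradient iteration whose iterates are never computed. It estimates only their individual coordinates, using derivatives of $g$ at the starting point.

## 2 Active set manifolds

### 2.1 Problem statement

We start at the origin and scale the problem so that $g$ is $1$-smooth. Unmarked norms are Euclidean norms, or the induced norms of multilinear maps. Fix $R,\sigma>0$, $\mu\in[0,1)$ and a positive sequence $M=(M_k)_{k\ge0}$.

**Assumption 1.** The loss $g$ is $C^\infty$, and for all $x$,

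$$\mu I\preceq\nabla^2g(x)\preceq I,\qquad \|D^kg(x)\|\le M_k\quad(k\ge3).$$

Problem (1) has a unique minimizer $x^*$, and $\|x^*\|\le R$.

**Assumption 2.** A query at $x$ returns $\nabla g(x)+\xi$. Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\langle e,\xi\rangle^2\le\sigma^2$ for every unit vector $e$.

The basic example is $\xi\sim\mathcal N(0,\sigma^2I)$. The sequence $M$ is *log-convex* if $M_{k-1}/M_k$ is nonincreasing. A log-convex sequence is *quasi-analytic* if

$$\sum_{k\ge1}M_{k-1}/M_k=\infty.\tag{2}$$

The analytic class $M_k=\Lambda^kk!$ satisfies (2). The classes $M_k=(k!)^{1+\eta}$ with $\eta>0$ do not.

### 2.2 Active sets

Let $h(x)=\sum_ih_i(x_i)$, where each $h_i$ is proper, closed, convex and piecewise linear with finitely many pieces. A *kink* of $h_i$ is a point $\kappa$ of its domain at which $\partial h_i(\kappa)$ is not a singleton.

**Definition 1** (Nutini et al., 2017; Sun et al., 2019). The active set $\mathcal Z$ consists of the indices $i$ for which $x_i^*$ is a kink. For $i\in\mathcal Z$, the *wiggle room* $\delta_i$ is the distance from $-\nabla_ig(x^*)$ to the complement of $\partial h_i(x_i^*)$. Set $\delta_{\min}=\min_{i\in\mathcal Z}\delta_i$, with $\min\emptyset=\infty$.

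**Assumption 3.** For given $\delta\in(0,1]$ and $2\le s\le n$, we have $\delta_{\min}\ge\delta$ and $n-|\mathcal Z|\le s$. At every kink, the interval $\partial h_i(\kappa)$ has length at least $2\delta$.

The last condition holds for all bound constraints, and for $\sum_i\lambda_i|x_i|$ when each $\lambda_i$ is zero or at least $\delta$. The free coordinates of $x^*$ may be arbitrarily close to kinks.

### 2.3 Example

Let $x=(u,v)\in\mathbb R^d\times\mathbb R$, $h(x)=|v|$, and

$$g(u,v)=\tfrac14\|u-\theta\|^2+\tfrac14v^2-v-\beta ve^{-v^2}\big(e^{-\|u\|^2}-\tfrac12\big),$$

where $\theta$ is unknown and $\beta>0$ is a small absolute constant. The optimality condition at $(\theta,0)$ shows that $v$ is active exactly when $\|\theta\|^2\ge\log2$.

Under Gaussian noise, two minibatches of size $B$ at the origin give independent unbiased estimates $Y_1,Y_2$ of $\theta$. Each has squared error of order $d/B$. But $\langle Y_1,Y_2\rangle$ estimates $\|\theta\|^2$ with variance $O(1/B+d/B^2)$. For $\sqrt d\ll B\ll d$ we therefore know the manifold and almost nothing about the direction of $x^*$.

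This calculation uses a formula for $g$. In the rest of the paper no formula is available.

## 3 Manifold ID methods

**Definition 2.** For $\alpha\in(0,1/3]$, the *stochastic active set complexity* $N_\alpha(n,s,\delta)$ is the least $N$ with the following property. For each admissible $h$, some method making at most $N$ queries outputs $\mathcal M$ with probability at least $1-\alpha$, for every loss and oracle satisfying Assumptions 1–3. The method may be randomized and adaptive, and it knows $h$ and the parameters in the assumptions.

Constants $c,C>0$ never depend on $n$, $s$, $\alpha$, or the particular $g$ and $h$. They may depend on $\delta,R,\sigma,\mu,M$. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

### 3.1 A virtual proximal method

Write $G(x)=x-\nabla g(x)$ and $z^*=G(x^*)$, so that $x^*=\mathbf{prox}_h(z^*)$. The map $\mathbf{prox}_{h_i}$ is constant on each interval $\kappa+\partial h_i(\kappa)$, where $\kappa$ is a kink, and has slope one elsewhere.

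We first move its corners into the wiggle room. Put $\gamma=\delta/3$ and

$$T_i(z)=\mathbf{prox}_{h_i}(z)+\sum_{l}\big(\gamma-|z-l-\gamma|\big)_+-\sum_{u}\big(\gamma-|z-u+\gamma|\big)_+,\tag{3}$$

where $l$ and $u$ range over the finite left and right endpoints of those intervals. Let $T$ act coordinatewise, and set

$$K=\lceil32R^2/\delta^2\rceil,\qquad\epsilon=\delta/(24K).$$

Starting from $x^{(0)}=\hat x^{(0)}=0$, do the following for $k=0,\dots,K-1$.

1. Obtain an estimate $\hat z^{(k)}$ of $z^{(k)}:=G(x^{(k)})$.
2. Let $P_k$ be the diagonal matrix of right derivatives of $T$ at $\hat z^{(k)}$, and define the affine map $A_k(z)=T(\hat z^{(k)})+P_k(z-\hat z^{(k)})$.
3. Define $x^{(k+1)}=A_k(z^{(k)})$ and $\hat x^{(k+1)}=A_k(\hat z^{(k)})$.

Finally put $\hat y=\frac1K\sum_{k<K}(\hat z^{(k)}-\hat x^{(k)})$. Declare that $i\in\mathcal Z$ and $x_i^*=\kappa$ if and only if

$$[\hat y_i-\delta/2,\ \hat y_i+\delta/2]\subseteq\partial h_i(\kappa).\tag{4}$$

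The method knows the hatted vectors and the maps $A_k$. The vectors $x^{(k)}$ and $z^{(k)}$ are *virtual*: they are defined through exact gradients and are never computed.

Call $A_0,\dots,A_{k-1}$ *$d$-tame* if their linear parts are diagonal, with entries in $\{0,\pm1\}$ and rank at most $d$, and $\|x^{(j)}\|\le3R$ for $j\le k$.

**Lemma 1.** *Let $k\le K$, and suppose $\|\hat z^{(j)}-z^{(j)}\|_\infty\le\epsilon$ for all $j<k$. Then $A_0,\dots,A_{k-1}$ are $d$-tame with $d=s+\lceil72R^2/\delta^2\rceil$. If $k=K$, rule (4) returns $\mathcal M$.*

The lemma asks only for coordinatewise accuracy. The Euclidean error of $\hat z^{(j)}$ may be as large as $\epsilon\sqrt n$.

### 3.2 Reading the virtual iterates

Let $G_j=D^jG(0)/j!$, viewed as a $j$-linear map, with $G_0=G(0)$. We expand $z^{(k)}$ in nested applications of these maps, as in the tree expansions of numerical analysis (Butcher, 1963).

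**Definition 3.** A *term of level $k$* is either $G_0$ or an expression $G_j[y_1,\dots,y_j]$, with $j\ge1$, whose arguments are inputs of level $k$. There are no inputs of level $0$. An *input of level $k+1$* is either $A_k(G_0)$, or $P_k\tau$ for a term $\tau$ of level $k$ other than $G_0$. The *size* of an expression is the number of symbols $G_j$ in it.

There are finitely many formal terms of each level and size.

Say that a procedure estimates $y$ with *weak error* $\nu$ if $\mathbb E\langle e,\hat y-y\rangle^2\le\nu^2$ for every unit vector $e$, conditionally on the history when the procedure starts. Both $y$ and $e$ may depend on that history.

**Lemma 2.** *Fix $p\ge1$, $\varepsilon\in(0,1]$ and $r_0>0$. For $d$-tame maps, any term of size at most $p$ can be estimated with weak error $\varepsilon$ using $Cd^{1-1/(2p)}$ queries, all in the ball $\|x\|\le r_0$. The constant may depend on $p,\varepsilon,r_0$, but not on $d$.*

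**Definition 4.** A family of losses, of varying dimensions, is *recoverable from the origin* if for every $\varepsilon>0$ there are $q$ and real weights $w_1,\dots,w_q$ such that every member satisfies

$$\Big\|G(x)-G_0-\sum_{j=1}^qw_jG_j[x,\dots,x]\Big\|\le\varepsilon\qquad\text{for }\|x\|\le3R+1.\tag{5}$$

The weights matter because the Taylor series itself may diverge.

**Lemma 3.**

*(a) If $M$ is quasi-analytic, the losses satisfying Assumption 1 are recoverable from the origin.*

*(b) For a recoverable family satisfying Assumption 1, any $K\ge1$ and any $\epsilon\in(0,1]$, there is a $p$ with the following property. For each $k<K$, a fixed linear combination of terms of level $k$ and size at most $p$ lies within Euclidean distance $\epsilon/2$ of $z^{(k)}$ whenever the maps are tame. Its coefficients do not depend on $g$, $n$ or the maps.*

*(c) If $M_k=\Lambda^kk!$ and $\mu>0$, then (b) holds with $p\le C_0\log(2/\epsilon)$, where $C_0$ depends only on $\Lambda,\mu,R$.*

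### 3.3 Active set complexity

**Theorem 1.** *Let $M$ be log-convex.*

*1. If $\sum_kM_{k-1}/M_k=\infty$, then for every $\delta\in(0,1]$ there are $c,C>0$ such that*

$$N_\alpha(n,s,\delta)\le C\,s^{1-c}\log(n/\alpha).$$

*All queries can be confined to any prescribed ball about the origin, at the cost of changing $C$.*

*2. If $\sum_kM_{k-1}/M_k<\infty$, then for every sufficiently small $\delta$ there are $c,C>0$ such that*

$$c\,s\le N_\alpha(n,s,\delta)\le C\,s\log(n/\alpha).$$

**Theorem 2.** *Let $M_k=\Lambda^kk!$ and $\mu>0$. There are $c_1,c_2,\delta_0>0$, depending only on $\Lambda,\mu,R$, such that for every $\delta\le\delta_0$ there are $c,C>0$ with*

$$c\,s^{1-c_2/\log(1/\delta)}\le N_\alpha(n,s,\delta)\le C\,s^{1-c_1/\log(1/\delta)}\log(n/\alpha).$$

Both lower bounds hold already for $h=\|x\|_1$, strongly convex $g$ and Gaussian noise, with queries allowed anywhere in $\mathbb R^n$. In the hard instances, the status of only one coordinate is in doubt.

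No amount of smoothness gives a similar saving for optimization itself.

**Proposition 1.** *There is a weighted $\ell_1$ regularizer with the following property. For every method that makes $N\ge1$ queries and outputs a point $\hat x$, some quadratic problem satisfying Assumptions 1–3 has*

$$\frac{\mathbb E\|\hat x-x^*\|^2}{\|x^*\|^2}\ge1-\frac{CN}s,\qquad\frac{\mathbb Ef(\hat x)-f(x^*)}{f(0)-f(x^*)}\ge1-\frac{CN}s.$$

Take $n$ polynomial in $s$. In a quasi-analytic class, the manifold is then identified within a budget at which no method can guarantee more than a vanishing improvement on the starting point.

**Previous work** By Proposition 1, an analysis that first makes the variable error small cannot give a worst-case bound below order $s$. This includes the stochastic bounds of Sun et al. (2019) and Dai et al. (2023), and bounds derived from sparse estimation rates such as those of Agarwal et al. (2012).

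Evaluating multilinear forms on independent estimates is a standard debiasing device (Koltchinskii and Li, 2023). Exponents of the form in Theorem 2 appear for linear models in Kong and Valiant (2018). Reconstructing a quasi-analytic function of one variable from its derivatives at a point is due to Carleman (1926). Nemirovski and Semenov (1973) showed that smoothness alone does not give polynomial approximation on a Hilbert ball.

## 4 Applications

The proofs for this section are in Appendix C.

### 4.1 Sparse regularization

Consider logistic regression,

$$g(x)=\mathbb E\big[\log(1+e^{a^Tx})-b\,a^Tx\big],\qquad b\in\{0,1\}.$$

Suppose the features are sub-Gaussian, scaled so that $\mathbb E\exp(\langle a,e\rangle^2/4)\le2$ for all unit vectors $e$. The distribution of $(a,b)$ is otherwise arbitrary and unknown. This loss need not be analytic at the origin, but it is recoverable from the origin.

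**Proposition 2.** *Suppose the logistic problem has a unique minimizer with $\|x^*\|\le R$, and Assumption 3 holds. Then $\mathcal M$ can be identified with probability $1-\alpha$ from $Cs^{1-c}\log(n/\alpha)$ independent examples. The constants $c,C>0$ depend only on $R$ and $\delta$.*

For $h=\sum_i\lambda_i|x_i|$, at most $4/\delta^2$ penalized features can be selected, since $\|\nabla g\|\le2$. So $s$ is large when there are many unpenalized control variables. The proposition says that, at a fixed margin, we can find the selected features while controlling for more variables than we have examples. The coefficients of the controls need not be sparse.

### 4.2 Constrained optimization

Theorems 1 and 2 give upper bounds for all bound constraints. One might hope that a coordinate with large wiggle room $\delta_i$ can be decided quickly even when other coordinates are nearly degenerate. This fails for quadratic programs.

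**Proposition 3.** *Let $h$ be the indicator of $x\ge0$, let the noise be $\mathcal N(0,\sigma^2I)$, and put $\delta_0=(1-\mu)R/64$. Suppose a method distinguishes, with probability at least $2/3$, between the cases*

$$x_n^*=0\ \text{ with }\ \delta_n\ge\delta_0,\qquad\text{and}\qquad x_n^*\ge\delta_0,$$

*for all strongly convex quadratics satisfying Assumption 1. Then, for every $\eta>0$ and all sufficiently large $n$, it needs more than $n^{1-\eta}$ queries.*

### 4.3 Unregularized problems

The same threshold governs coordinatewise estimation in smooth stochastic optimization.

**Corollary 1.** *Let $h=0$ and $\mu>0$. Theorems 1 and 2 hold, with $s=n$, for the task of finding $\hat x$ such that $\|\hat x-x^*\|_\infty\le\delta/2$ with probability $1-\alpha$.*

## 5 Conclusions

Manifold identification does not inherently require convergence. For the classes studied here, it can be done with sublinearly many stochastic gradients at every fixed margin exactly when the class is quasi-analytic. The wiggle room plays a new role in this result: it allows the proximal map to be replaced by affine maps chosen from coordinatewise information alone.

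These results concern the dependence on dimension. The constants grow quickly as $\delta$ decreases, and the method must know the problem parameters, so we do not propose it as a practical solver. It remains open to close the gap between $c_1$ and $c_2$, to find the exponent for analytic losses without strong convexity, and to treat group and nuclear norms.

## A Upper bounds

Cocoercivity of $\nabla g$ gives

$$\|G(x)-G(x')\|^2\le\|x-x'\|^2-\|\nabla g(x)-\nabla g(x')\|^2,\tag{6}$$

and the Hessian bounds give $\|DG\|\le1-\mu$. Although $G_0$ may have a very large norm, tame maps satisfy

$$\|A_j(G_0)\|\le\|x^{(j+1)}\|+\|z^{(j)}-G_0\|\le\|x^{(j+1)}\|+\|x^{(j)}\|\le6R.\tag{7}$$

### A.1 Proof of Lemma 1

*The map $T$.* Each flat interval of $\mathbf{prox}_{h_i}$ has length at least $6\gamma$. The tents in (3) occupy the segments of length $2\gamma$ at its finite ends, so they do not overlap. Hence $T_i$ is continuous with slopes in $\{0,\pm1\}$. Each tent extends the adjacent piece of slope one by a distance $\gamma$ into the flat interval.

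If $i\notin\mathcal Z$, then $z_i^*$ lies outside the flat intervals. If $i\in\mathcal Z$, it lies at depth at least $3\gamma$ inside one. In both cases $T_i(z_i^*)=x_i^*$, and $T_i$ is affine on $[z_i^*-\gamma,z_i^*+\gamma]$. Its slope there is $1$ in the first case and $0$ in the second.

*One step.* Fix $j<k$ and drop the superscript $j$. If $|\hat z_i-z_i^*|<\gamma$, the $i$th component of $A_j$ is this affine function, so

$$|A_j(z)_i-x_i^*|\le|z_i-z_i^*|.$$

Otherwise $|z_i-z_i^*|\ge\gamma-\epsilon$. Since $\epsilon=\gamma/(8K)$,

$$|A_j(z)_i-x_i^*|\le|\hat z_i-z_i^*|+\epsilon\le|z_i-z_i^*|+2\epsilon\le\beta\,|z_i-z_i^*|,\qquad\beta:=1+\tfrac1{3K}.$$

Put $E_j=\|x^{(j)}-x^*\|^2$ and $\Delta_j=\|\nabla g(x^{(j)})-\nabla g(x^*)\|^2$. By (6), $E_{j+1}\le\beta^2(E_j-\Delta_j)$. Multiply by $\beta^{-2(j+1)}$ and telescope. Since $\beta^{2K}\le e^{2/3}<2$,

$$E_j\le2R^2\quad(j\le k),\qquad\sum_{j<k}\Delta_j\le2R^2.\tag{8}$$

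In particular $\|x^{(j)}\|\le3R$. If $i\in\mathcal Z$ and $(P_j)_{ii}\ne0$, then $|z_i^{(j)}-z_i^*|\ge\gamma/2$. By (6) and (8), there are at most $8R^2/\gamma^2=72R^2/\delta^2$ such indices. This proves tameness.

*The output.* Let $k=K$. We have $z^{(j)}-x^{(j)}=-\nabla g(x^{(j)})$ and $\|\hat x^{(j)}-x^{(j)}\|_\infty\le\epsilon$. By (8),

$$\|\hat y+\nabla g(x^*)\|_\infty\le2\epsilon+\sqrt{2R^2/K}\le\delta/12+\delta/4=\delta/3.$$

If $i\in\mathcal Z$, then $\kappa=x_i^*$ passes (4). Conversely, if $\kappa$ passes (4), then $-\nabla_ig(x^*)$ is in the interior of $\partial h_i(\kappa)$. It also belongs to $\partial h_i(x_i^*)$, so monotonicity of $\partial h_i$ forces $x_i^*=\kappa$. ∎

### A.2 Proof of Lemma 2

*Step 1: a single derivative.* Let $0\le j<p$ and $\nu\in(0,1]$, and let $Y_1,\dots,Y_j$ be known vectors. We show that $G_j[Y_1,\dots,Y_j]$ can be estimated with weak error $\nu\prod_i\|Y_i\|$ using $C\nu^{-2-1/p}$ queries.

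For $j=0$, average queries at the origin. For $j\ge1$, homogeneity reduces the claim to unit vectors. By polarization,

$$G_j[Y_1,\dots,Y_j]=\frac1{2^jj!}\sum_{\varsigma\in\{\pm1\}^j}\varsigma_1\cdots\varsigma_j\;G_j[Y_\varsigma,\dots,Y_\varsigma],\qquad Y_\varsigma=\sum_i\varsigma_iY_i.$$

Let $q=j+2jp$. Solve a Vandermonde system for $\lambda_0,\dots,\lambda_q$ with $\sum_l\lambda_ll^i=\mathbb 1\{i=j\}$ for $0\le i\le q$. For $\|Y\|\le j$ and $t>0$, Taylor's theorem gives

$$\Big\|t^{-j}\sum_{l=0}^q\lambda_lG(ltY)-G_j[Y,\dots,Y]\Big\|\le Ct^{q+1-j}.$$

Take $t=t_0\nu^{1/(2jp)}$. If the constant $t_0$ is small enough, the total bias is at most $\nu/2$ and all points $ltY$ lie in the prescribed ball.

Estimate each value of $G$ from $B$ queries. By Assumption 2, this adds weak error at most $Ct^{-j}/\sqrt B$. That is at most $\nu/2$ for $B=\lceil C\nu^{-2-1/p}\rceil$.

*Step 2: nesting.* Let $1\le\omega\le\sqrt d$ and $\nu=\omega/\sqrt d$. To estimate $\tau=G_j[y_1,\dots,y_j]$, estimate the inputs recursively, one after another, with fresh queries. Then apply Step 1 to $\hat y_1,\dots,\hat y_j$. To estimate an input, apply the known map $A_k$ or $P_k$ to the estimate of its term.

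We prove by induction on the size $\ell\le p$ that

$$\text{a term of size }\ell\text{ is estimated with weak error at most }C\omega^\ell/\sqrt d.\tag{9}$$

For $\ell=1$ this is Step 1. Now let the inputs have sizes $\ell_i$, so that $\sum_i\ell_i=\ell-1$. By (7) and Assumption 1, $\|y_i\|\le C$.

The error $\hat y_i-y_i$ is a matrix $P_k$ applied to the error of a term of size $\ell_i$. Hence $\hat y_i$ has weak error at most $C\omega^{\ell_i}/\sqrt d$, and its error is supported on at most $d$ fixed coordinates. Summing over these coordinates gives

$$\mathbb E\|\hat y_i\|^2\le C\omega^{2\ell_i},\tag{10}$$

conditionally on everything computed before $\hat y_i$.

Fix a unit vector $e$. By multilinearity,

$$\big\langle e,\,G_j[\hat y_1,\dots,\hat y_j]-\tau\big\rangle=\sum_{i=1}^j\langle e_i,\hat y_i-y_i\rangle,$$

where $e_i$ represents the linear functional

$$y\mapsto\langle e,G_j[\hat y_1,\dots,\hat y_{i-1},y,y_{i+1},\dots,y_j]\rangle.$$

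The vector $e_i$ is determined before the computation of $\hat y_i$ starts, and $\|e_i\|\le C\prod_{l<i}\|\hat y_l\|$. Successive conditioning and (10) therefore give

$$\mathbb E\langle e_i,\hat y_i-y_i\rangle^2\le C\omega^{2(\ell_1+\dots+\ell_i)}/d.$$

The last application of Step 1 has mean squared error, in direction $e$, at most $\nu^2\,\mathbb E\prod_i\|\hat y_i\|^2\le C\omega^{2\ell}/d$. Minkowski's inequality proves (9).

*Step 3: parameters.* Let $C_1\ge1$ be a constant valid in (9) for all $\ell\le p$. Since $d$ is only an upper bound on the ranks, we may enlarge it by a constant factor so that $\varepsilon\sqrt d\ge C_1$. Choose $\omega=(\varepsilon\sqrt d/C_1)^{1/p}$.

The weak error is then at most $\varepsilon$, and $\nu^{-2}=Cd^{1-1/p}$. Step 1 is used at most $p$ times, so the number of queries is at most

$$Cd^{(1-1/p)(1+1/(2p))}\le Cd^{1-1/(2p)}.\qquad∎$$

### A.3 Proof of Lemma 3

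**(a)** We use the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8) in the following form. Suppose $M$ is log-convex and satisfies (2). If $\phi\in C^\infty[0,1]$ satisfies $|\phi^{(j)}|\le C^{j+1}M_j$ and $\phi^{(j)}(0)=0$ for all $j\ge0$, then $\phi=0$. The shifted sequence $(M_{j+1})$ also meets these hypotheses.

Put $r=3R+1$, $B_1=r$, and $B_j=r^jM_{j+1}$ for $j\ge2$. Let $X$ be the space of $\phi\in C^\infty[0,1]$ with $\phi(0)=0$ and finite norm $\sup_{j\ge1}\|\phi^{(j)}\|_\infty/B_j$. By Arzelà–Ascoli, its unit ball $\mathcal K$ is compact in the $C^\infty$ topology.

The closed sets

$$\{\phi\in\mathcal K:\ \phi'(0)=\dots=\phi^{(q)}(0)=0,\ |\phi(1)|\ge\varepsilon\},\qquad q\ge1,$$

are nested, and their intersection is empty by Denjoy–Carleman. So one of them is empty. For that $q$, the functional $\phi\mapsto\phi(1)$ has norm at most $\varepsilon$ on the subspace where the first $q$ derivatives vanish at $0$.

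Extend this restricted functional to $X$ by Hahn–Banach, keeping its norm. The difference between $\phi\mapsto\phi(1)$ and the extension vanishes on the subspace, so it is a linear combination of those $q$ derivatives. Hence there are weights with

$$\Big|\phi(1)-\sum_{j=1}^qw_j\,\phi^{(j)}(0)/j!\Big|\le\varepsilon\qquad\text{for all }\phi\in\mathcal K.$$

For $\|x\|\le r$ and $\|e\|=1$, the function $\phi(t)=\langle e,G(tx)-G_0\rangle$ belongs to $\mathcal K$. Taking the supremum over $e$ gives (5).

**(b)** Let $Q(x)=G_0+\sum_jw_jG_j[x,\dots,x]$ satisfy (5) with $\varepsilon=\epsilon/(2K)$. Define

$$\tilde x^{(0)}=0,\qquad\tilde z^{(j)}=Q(\tilde x^{(j)}),\qquad\tilde x^{(j+1)}=A_j(\tilde z^{(j)}).$$

Both $G$ and $A_j$ are nonexpansive. By induction, for $j\le k$,

$$\|\tilde x^{(j)}-x^{(j)}\|\le j\varepsilon,\qquad\|\tilde z^{(j)}-z^{(j)}\|\le(j+1)\varepsilon\le\epsilon/2.$$

The first inequality keeps $\tilde x^{(j)}$ in the ball where (5) applies.

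By multilinearity and a second induction, $\tilde x^{(j)}$ is a finite linear combination of inputs of level $j$, and $\tilde z^{(j)}$ is $G_0$ plus a finite linear combination of the other terms of level $j$. The coefficients and sizes depend only on $j$ and the weights.

**(c)** For $j\ge2$ we have $\|D^jG(x)\|/j!\le(j+1)\Lambda^{j+1}$. Complexifying a $j$-linear map increases its norm by at most a factor $2^{j/2}$. So the Taylor series at real points extend $G$ holomorphically to a complex neighborhood of $\mathbb R^n$ whose width depends only on $\Lambda$.

For small complex $w$, these series give $G(x+w)=G(x)+DG(x)w+O(\|w\|^2)$, uniformly in real $x$ and in $n$. Choose $r_1=r_1(\Lambda,\mu)>0$, smaller than that width, such that

$$\|G(x+w)-G(x)\|\le(1-\mu/2)\|w\|\qquad(x\in\mathbb R^n,\ w\in\mathbb C^n,\ \|w\|\le r_1).$$

Insert a parameter into the iteration:

$$x^{(0)}(t)=0,\qquad z^{(j)}(t)=G(x^{(j)}(t)),\qquad x^{(j+1)}(t)=t\,A_j(z^{(j)}(t)).$$

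At $t=1$ these are the virtual iterates. By (7), $\|A_j(G(x))\|\le6R+(1-\mu)\|x\|$ for real $x$. Hence for $t_0\in[0,1]$, both $x^{(j)}(t_0)$ and $A_j(z^{(j)}(t_0))$ have norm at most $6R/\mu$.

Choose $\varrho>0$ such that

$$(1+\varrho)(1-\mu/2)r_1+6R\varrho/\mu\le r_1.$$

For complex $t$ with $|t-t_0|<\varrho$, the identity

$$x^{(j+1)}(t)-x^{(j+1)}(t_0)=tP_j\big(z^{(j)}(t)-z^{(j)}(t_0)\big)+(t-t_0)A_j(z^{(j)}(t_0))$$

shows inductively that $\|x^{(j)}(t)-x^{(j)}(t_0)\|\le r_1$. Therefore $z^{(k)}(t)-G_0$ is holomorphic on the $\varrho$-neighborhood $\Omega$ of $[0,1]$, with norm at most $C_2=6R/\mu+r_1$. Neither $\Omega$ nor $C_2$ depends on $k$ or $n$.

We continue from $t=0$ to $t=1$ by a change of variable, a classical device also used by Barvinok (2016). Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry its Taylor coefficients are real, and $\zeta_1=\varphi^{-1}(1)\in(0,1)$. Write

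$$z^{(k)}(\varphi(\zeta))-G_0=\sum_{l\ge1}F_l\zeta^l.$$

Cauchy's estimate gives $\|F_l\|\le C_2$. Truncating after $l=q$ at $\zeta=\zeta_1$ leaves an error of at most $C_2\zeta_1^{q+1}/(1-\zeta_1)$. This is at most $\epsilon/2$ for some $q=O(\log(2/\epsilon))$.

Each $F_l$ is a fixed real linear combination of the Taylor coefficients of $z^{(k)}(t)$ at $0$ of orders $1,\dots,l$. By induction on $k$, the coefficient of $t^l$ in $x^{(k)}(t)$ is the sum of all inputs of level $k$ and size $l$. Likewise, the coefficient of $t^l$ in $z^{(k)}(t)$ is the sum of all terms of level $k$ and size $l+1$. So $p=q+1$ works. ∎

### A.4 Proof of the upper bounds in Theorems 1 and 2

Suppose the family is recoverable and $A_0,\dots,A_{k-1}$ are $d$-tame. The combination in Lemma 3 has a bounded number of terms and bounded coefficients. By Lemma 2, it can be estimated with weak error $\epsilon/4$ using $Cd^{1-1/(2p)}$ queries. By Chebyshev's inequality, each coordinate of the result is then within $\epsilon$ of $z_i^{(k)}$ with conditional probability at least $3/4$.

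Repeat this $\lceil8\log(nK/\alpha)\rceil$ times, and let $\hat z^{(k)}$ be the coordinatewise median. The Azuma–Hoeffding inequality and a union bound give

$$\mathbb P\big(\|\hat z^{(k)}-z^{(k)}\|_\infty>\epsilon\big)\le\alpha/K.$$

By Lemma 1, the maps remain tame until the first such failure. So the method returns $\mathcal M$ with probability at least $1-\alpha$. Since $K\le C$ and $d\le Cs$, it makes at most

$$Cs^{1-1/(2p)}\log(n/\alpha)\tag{11}$$

queries. With Lemma 3(a), this proves Theorem 1(1). With Lemma 3(c) and $\log(2/\epsilon)=O(\log(1/\delta))$, it proves the upper bound in Theorem 2.

For the upper bound in Theorem 1(2), estimate $z^{(k)}$ directly. Rerun the iteration $x\mapsto A_j(G(x))$ from the origin, estimating each value of $G$ from $B$ queries. Each step adds at most $\sigma\sqrt{d/B}$ to the root mean square Euclidean error, because $P_j$ has rank at most $d$.

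The resulting estimate of $z^{(k)}$ has weak error at most $\sigma(K\sqrt d+1)/\sqrt B$. This is at most $\epsilon/4$ for $B=Cd$. Take medians as above. ∎

## B Lower bounds

The instances hide their nonlinear part along a random direction, in the tradition of Nemirovski and Yudin (1983). Throughout, put

$$d=s-1,\qquad r=R/4,\qquad m=(1+\mu)/2.$$

Let $\theta$ be uniform on $\{\pm r/\sqrt d\}^d$, and let the noise be $\mathcal N(0,\sigma^2I)$.

### B.1 The hidden direction

**Lemma 4.** *Suppose a query at $x$ returns $\Gamma(x)-m(\theta,0)+\xi$, where $\Gamma$ does not depend on $\theta$. Let $e\in\mathbb R^d$ be a unit vector computed from at most $N\ge1$ queries. Then, for $t\ge0$ and $q\ge1$,*

$$\mathbb P\big(|\langle\theta,e\rangle|\ge rt\big)\le\sqrt2\exp\Big(\frac{Nr^2}{2\sigma^2}-\frac{dt^2}4\Big),\qquad\mathbb E|\langle\theta,e\rangle|^{2q}\le C_q(N/d)^q.$$

*Proof.* Let $\mathbb Q$ be the joint law of $\theta$ and the run when the shift $m(\theta,0)$ is omitted. Under $\mathbb Q$, the vector $e$ is independent of $\theta$. By Hoeffding's inequality, the event has $\mathbb Q$-probability at most $2e^{-dt^2/2}$.

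The shift has norm $mr\le r$ at every query, so $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{Nr^2/\sigma^2}$. Cauchy–Schwarz gives the tail bound.

That bound says that $d\langle\theta,e\rangle^2/r^2$ exceeds $2Nr^2/\sigma^2+4y$ with probability at most $\sqrt2e^{-y}$. Integrating gives the moment bound. ∎

*Proof of Proposition 1.* Take $g(x)=\frac m2\|x-(\theta,0)\|^2$ and $h(x)=\sum_{i>d}|x_i|$. Then $x^*=(\theta,0)$ and $\delta_{\min}=1$.

Let $e$ be a unit vector whose span contains the first block of $\hat x$. Then $\|\hat x-x^*\|^2\ge r^2-\langle\theta,e\rangle^2$. Lemma 4 gives the first inequality on average over $\theta$, and hence for some $\theta$. The second follows from $f(\hat x)-f(x^*)\ge\frac m2\|\hat x-x^*\|^2$ and $f(0)-f(x^*)=\frac m2r^2$. ∎

### B.2 A testing problem

Write $x=(u_0+u,v,w)\in\mathbb R^d\times\mathbb R\times\mathbb R^{n-s}$, where $u_0=2r\mathbf 1/\sqrt d$. Let $h=\|x\|_1$ and $\delta\le r/4$. For $\varsigma\in\{-1,0,1\}$, define

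$$g_{\theta,\varsigma}(x)=\frac m2\big(\|u-\theta\|^2+v^2+\|w\|^2\big)-\mathbf 1^Tu-v-\varsigma\,\psi_\theta(u,v).\tag{12}$$

We will choose $\psi_\theta$ such that

$$\nabla_u\psi_\theta(\theta,v)=0\ \text{ for all }v,\qquad\partial_v\psi_\theta(\theta,0)=\delta,\tag{13}$$

$$\|\nabla^2\psi_\theta\|\le(1-\mu)/4,\qquad\|D^j\psi_\theta\|\le M_j\quad(j\ge3).\tag{14}$$

By (14), the Hessian of (12) lies between $\max\{\mu,1/4\}I$ and $I$. Since $u_0+\theta>0$, the optimality conditions and (13) show that the minimizer has $u=\theta$ and $w=0$. Moreover, $-\partial_vg_{\theta,\varsigma}=1+\varsigma\delta$ at $(u,v)=(\theta,0)$. There are two cases.

- If $\varsigma=-1$, then $v^*=0$, with wiggle room $\delta$.
- If $\varsigma=1$, then $\delta\le v^*\le4\delta$.

In both cases $\|x^*\|\le3r+4\delta\le R$, and the coordinates of $w$ have wiggle room $1$. So both instances satisfy Assumptions 1–3, and their manifolds differ.

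Consider a method with $N$ queries and success probability at least $2/3$. Let $\mathbb P_{\theta,\varsigma}$ be the law of its run, and let $(u_t,v_t)$ be the coordinates of its $t$th query. The total variation distance between $\mathbb P_{\theta,1}$ and $\mathbb P_{\theta,-1}$ is at least $1/3$. By the chain rule,

$$\mathrm{KL}(\mathbb P_{\theta,0}\,\|\,\mathbb P_{\theta,\pm1})=\frac1{2\sigma^2}\sum_{t=1}^N\mathbb E_{\theta,0}\|\nabla\psi_\theta(u_t,v_t)\|^2.$$

The triangle inequality and Pinsker's inequality show that this divergence is at least $1/18$. Averaging over $\theta$ gives

$$\sum_{t=1}^N\mathbb E\|\nabla\psi_\theta(u_t,v_t)\|^2\ge\sigma^2/9.\tag{15}$$

Here the expectation is under $\varsigma=0$, where Lemma 4 applies. In particular $N\ge1$. Below, $e(u)=u/\|u\|$, with $e(0)$ a fixed unit vector.

### B.3 Proof of the lower bound in Theorem 1

We use the following construction (Hörmander, 1990, Theorem 1.3.5). If $b_0\ge b_1\ge\dots>0$ is summable, there is a smooth function of integral one, supported in $[0,\sum_jb_j]$, whose $k$th derivative is bounded by $2^k/(b_0\cdots b_k)$.

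The sequence $a_k=M_{k-1}/M_k$ is nonincreasing and summable. Hence $ka_k\le S:=1+\sum_ja_j$. Let $\eta=(2S(1+r))^{-2}$ and $b_k=\min\{b_0,2a_k/\eta\}$, with $b_0$ so small that $\sum_{k\ge0}b_k\le r^2/4$. Then $b_k=2a_k/\eta$ for all large $k$. After a translation and multiplication by a constant, the construction gives a function $\chi$ with

$$\chi(0)=1,\qquad\operatorname{supp}\chi\subseteq[-r^2/4,r^2/4],\qquad|\chi^{(k)}|\le C\eta^kM_k.$$

Set

$$\psi_\theta(u,v)=\delta\,v\,\chi\big(\|u-\theta\|^2+v^2\big).$$

This satisfies (13). To check (14), restrict to a line with unit speed. The argument of $\chi$ is then a quadratic $Q$ with $0\le Q''\le2$, and $|Q'|\le r$ on the support. Hence

$$|(\chi\circ Q)^{(k)}|\le C\sum_{j\le k/2}\binom{k-j}{j}\frac{k!}{(k-j)!}\,r^{k-2j}\eta^{k-j}M_{k-j}\le C\big(2S(1+r)\sqrt\eta\big)^kM_k=CM_k.$$

The second inequality uses $\frac{k!}{(k-j)!}M_{k-j}\le S^jM_k$.

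The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal (Banach, 1938). So Leibniz's rule and $kM_{k-1}\le SM_k$ give $\|D^k\psi_\theta\|\le C'\delta M_k$, with $C'$ independent of $k$, $d$ and $\delta$. Thus (14) holds for all small $\delta$.

The gradient of $\psi_\theta$ is bounded. It vanishes unless $\|u-\theta\|\le r/2$, which implies $|\langle\theta,e(u)\rangle|\ge r/2$. By (15) and Lemma 4,

$$\sigma^2/9\le CN\exp\Big(\frac{Nr^2}{2\sigma^2}-\frac d{16}\Big).$$

Taking logarithms and using $N\ge1$ gives $N\ge cd$. ∎

### B.4 Proof of the lower bound in Theorem 2

For an integer $k\ge2$, set

$$\psi_\theta(u,v)=\delta\,ve^{-v^2}\,\Phi(u)^k,\qquad\Phi(u)=\frac{\langle\theta,u\rangle}{r^2}\exp\Big(\frac12-\frac{\|u\|^2}{2r^2}\Big).$$

We have $\Phi(\theta)=1$ and $\nabla\Phi(\theta)=0$, so (13) holds.

Let $\varrho=\max\{1,1/\Lambda\}$. Along any real line with unit speed, both $\Phi$ and $ve^{-v^2}$ extend to entire functions. On the strip of half-width $\varrho$ they are bounded by a constant $C_3=C_3(r,\varrho)\ge2$. For example, $|\Phi|$ is at most

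$$\sup_{y\ge0}\ \frac{y+\varrho}r\exp\Big(\frac12+\frac{\varrho^2-y^2}{2r^2}\Big).$$

Cauchy's estimate and Banach's theorem give $\|D^j\psi_\theta\|\le\delta\,C_3^{k+1}j!\,\varrho^{-j}$. So (14) holds if $\delta C_3^{k+1}\le(1-\mu)/4$. Take the largest such $k$. For small $\delta$, it satisfies $k\ge2$ and $k\ge\log(1/\delta)/c_2$, with $c_2=2\log C_3$.

Each term of $\nabla\psi_\theta$ contains the factor $\langle\theta,u\rangle^{k-1}$, and the Gaussian factor absorbs all powers of $\|u\|$. Therefore

$$\|\nabla\psi_\theta(u,v)\|\le C\,|\langle\theta,e(u)\rangle|^{k-1}\qquad\text{for all }(u,v).$$

By (15) and Lemma 4, $\sigma^2/9\le CN(N/d)^{k-1}$. Hence $N\ge c\,d^{1-1/k}$. ∎

## C Proofs for the applications

**Proof of Proposition 2.** The feature assumption gives $\mathbb E\langle a,e\rangle^2\le4$. So $g$ is $1$-smooth, and the gradient of one fresh example satisfies Assumption 2 with $\sigma=2$. Each derivative of the sigmoid is bounded, so Hölder's inequality gives $\|D^kg\|\le M_k$ for a universal sequence $M$. The bound (11) does not use log-convexity, so it suffices to verify (5).

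We have

$$\nabla g(x)=\nabla g(0)+\mathbb E\big[a\,\tfrac12\tanh(a^Tx/2)\big].$$

Write $\frac12\tanh(t/2)=\sum_j\tau_jt^j$ near zero. The even coefficients vanish, and $\tau_1=1/4$. Every odd coefficient is nonzero, being a nonzero multiple of a Bernoulli number of even index. For $j\ge2$,

$$G_j[x,\dots,x]=-\tau_j\,\mathbb E[a\,(a^Tx)^j].$$

The function $F(t)=(\frac12\tanh(t/2)-t/4)/t^3$ is even, continuous and bounded. By Bernstein's weighted approximation theorem (Lubinsky, 2007), any bounded continuous function on $\mathbb R$ can be approximated by polynomials in the norm $\sup_te^{-\beta t^2}|\cdot|$, for any $\beta>0$.

Put $r=3R+1$. For any $\varepsilon'>0$ there is therefore a polynomial $Q$, even after symmetrization, with

$$|F(t)-Q(t)|\le\varepsilon'e^{t^2/(8r^2)}\qquad\text{for all }t.$$

Take $w_1=1$. For odd $j\ge3$, let $w_j\tau_j$ be the coefficient of $t^j$ in $t^3Q(t)$, and set the even weights to zero. For $\|x\|\le r$, the error in (5) along a unit vector $e$ is at most

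$$\varepsilon'\,\mathbb E\Big[|\langle a,e\rangle|\,|a^Tx|^3e^{(a^Tx)^2/(8r^2)}\Big]\le\varepsilon'\Big(2\,\mathbb E\big[\langle a,e\rangle^2(a^Tx)^6\big]\Big)^{1/2}\le C\varepsilon'r^3.$$

The weights do not depend on the distribution or the dimension, so the family is recoverable. ∎

**Proof of Proposition 3.** We use moment matching, as in the lower bounds for nonsmooth functionals of Lepski et al. (1999) and Cai and Low (2011). Let $d=n-1$, $r=R/4$, $m=(1+\mu)/2$ and $\beta=(1-\mu)/4$. Fix an integer $k$ with $(k+1)\eta>1$.

*Two priors.* Let $l_0,\dots,l_k$ be the Lagrange weights that extrapolate a polynomial of degree $k$ from the nodes $0,-H,\dots,-kH$ to the point $1$. As $H\to\infty$, they tend to $(1,0,\dots,0)$.

The signed measure with mass $1$ at $1$ and mass $-l_j$ at $-jH$ annihilates all polynomials of degree at most $k$. Normalize its positive and negative parts to probability measures $\pi_1$ and $\pi_0$. For a large fixed $H$:

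- their first $k$ moments agree;
- $\pi_0$ is supported on $(-\infty,0]$ and has mass at least $1/2$ at $0$;
- $\pi_1$ is supported on $(-\infty,0]\cup\{1\}$ and has mass at least $3/4$ at $1$.

*The instances.* Draw $X_1,\dots,X_d$ independently from one of these measures. Put $\theta_i=rX_i/\sqrt d$ and

$$g(u,v)=\frac m2\|u-\theta\|^2+\frac m2v^2-\beta v\Big(\frac{\mathbf 1^Tu}{\sqrt d}-\frac r4\Big).$$

The Hessian lies between $\max\{\mu,1/4\}I$ and $I$. The function $V(v)=\min_{u\ge0}g(u,v)$ is $1/4$-strongly convex and $1$-smooth. Its derivative at zero is $\beta r(1/4-\rho)$, where $\rho$ is the fraction of indices with $X_i=1$.

Under $\pi_0$ we have $\rho=0$, so $x^*=0$ and $\delta_n=\beta r/4=\delta_0$.

Under $\pi_1$ we have $\rho\ge1/2$ with probability tending to one. In that case $\delta_0\le v^*\le3\beta r\le r$. Also $u^*=(\theta+\beta v^*\mathbf 1/(m\sqrt d))_+$, so $\|x^*\|\le3r\le R$.

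*Indistinguishability.* A run with $N$ queries can be simulated from the sufficient statistic

$$(\tau X_i+Z_i)_{i\le d},\qquad\tau=\frac{mr}\sigma\sqrt{N/d},$$

where the $Z_i$ are independent standard normals. Relative to $\mathcal N(0,1)$, one coordinate has density $\sum_j\tau^j\,\mathbb E[X^j]\,\mathrm{He}_j/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. Under $\pi_0$ this density is at least $1/2$.

For $\tau\le1$, orthogonality therefore bounds the $\chi^2$ divergence of one coordinate by

$$2\sum_{j>k}\frac{\tau^{2j}}{j!}\big(\mathbb E_{\pi_1}X^j-\mathbb E_{\pi_0}X^j\big)^2\le C\tau^{2k+2}.$$

If $N\le n^{1-\eta}$, then $d\tau^{2k+2}\to0$. The total variation distance between the two product laws then tends to zero, whereas a successful method requires it to be at least $1/3-o(1)$. ∎

**Proof of Corollary 1.** When $h=0$, every $A_k$ is the identity. The maps are $n$-tame, and $\|z^{(k)}-x^*\|\le(1-\mu)^{k+1}R$. Choose $k$ so that this is at most $\delta/4$. Then estimate $z^{(k)}$ to accuracy $\delta/4$ in the $\ell_\infty$ norm, as in Appendix A.4.

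For the lower bounds, delete $-\mathbf 1^Tu-v$ from (12). The minimizer then satisfies $\delta\le\varsigma v^*\le4\delta$ for $\varsigma=\pm1$. An estimate within $\delta/2$ determines $\varsigma$, so Appendices B.2–B.4 apply. ∎
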